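\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{lmodern}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\title{On the limits of the tangent cone to the determinantal variety:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ur}{\underline{r}}
\newcommand{\ovr}{\overline{r}}
\newcommand{\T}[2]{T_{\le #1}(#2)}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rk}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\inlim}{\underline{Lim}}
\DeclareMathOperator*{\outlim}{\overline{Lim}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

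\begin{document}
\maketitle

\begin{abstract}
First-order methods for constrained optimization are sensitive to the way in which the tangent cone to the feasible set varies from point to point. For the real determinantal variety, which consists of the $m \times n$ matrices of bounded rank, Olikier and Absil determined the inner and outer limits of that cone. In this paper, we give a short and self-contained proof of their whole theorem. We use two descriptions of the tangent cone in which the base point enters linearly, a parametrization and a rank inequality. The bound on the inner limits follows by substitution in the first, and the bound on the outer limits by passing to the limit in the second. Block diagonal matrices then show that both bounds are attained. No singular value decomposition, generalized inverse or compactness argument is needed.
\medskip

\noindent\textbf{Keywords:} Determinantal variety $\cdot$ Tangent cone $\cdot$ Inner and outer limits $\cdot$ Rank of block matrices.
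\end{abstract}

\section{Introduction}
\label{sec:Introduction}
A first-order method for constrained optimization typically selects its search direction, and measures stationarity, in the tangent cone to the feasible set at the current iterate. Its analysis therefore involves comparing the cones along a sequence with the cone at the limit. In low-rank optimization, the feasible set is the real determinantal variety
\begin{equation*}
\R_{\le r}^{m \times n} := \{X \in \R^{m \times n} \mid \rank X \le r\},
\end{equation*}
whose tangent cone jumps when the rank drops. This can make an algorithm converge to a nonstationary point \cite{LKB23}. The jump was computed exactly by Olikier and Absil \cite[Theorem~4.1]{OA22}; their result is restated below as Theorem~\ref{thm:Main}.

The proof in \cite{OA22} starts from a formula for the tangent cone that involves bases of the column and row spaces and of their orthogonal complements. These spaces need not converge when the rank drops. Three lemmas are devoted to constructing suitable bases, by means of best low-rank approximations, the Moore--Penrose inverse and the compactness of the Grassmann manifold. Two propositions on block matrices and five on limits complete the argument. We know of no other proof of the full theorem. It is referred to in \cite{LKB23,YGY25}, and convergent bases are again the tool used in \cite[Lemma~6.25 and Proposition~6.26]{OGA23} for positive-semidefinite matrices.

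In this paper, we avoid convergent bases altogether. If $\rank X = p \le q$, then each of the conditions
\begin{align*}
\eta = AX + XB + C \text{ for some } A, B, C \text{ with } \rank C \le q-p,&&
\rank \begin{bmatrix} \eta & X \\ X & 0 \end{bmatrix} \le q+p
\end{align*}
says that $\eta$ is tangent to $\R_{\le q}^{m \times n}$ at $X$. The first carries a tangent vector from $X$ to nearby points, and the second carries tangent vectors from nearby points back to $X$. Each of the two bounds in the theorem then takes two or three lines. To show that the bounds are attained, we keep two ideas from \cite[Lemma~4.3 and Proposition~4.2]{OA22}: approaching $X$ along a dense set of directions, and bounding the rank of a matrix through its submatrices. No result of \cite{OA22} is assumed, and the formula for the tangent cone is proved along the way.

Section~\ref{sec:Preliminaries} contains the definitions. The two conditions above are established in Section~\ref{sec:BlockMatrix}, and the theorem in Section~\ref{sec:MainResult}. Section~\ref{sec:Complementary} records an estimate that the proof gives at no extra cost.

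\section{Preliminaries}
\label{sec:Preliminaries}
In this section, we fix the notation for matrices (Section~\ref{subsec:Matrices}), limits of sets (Section~\ref{subsec:Limits}) and tangent cones (Section~\ref{subsec:TangentCone}).

\subsection{Real matrices of bounded rank}
\label{subsec:Matrices}
Throughout, $m$ and $n$ are positive integers, $\N$ contains $0$, and $\norm{\cdot}$ is the Frobenius norm. For $q \in \N$, the sets $\R_q^{m \times n}$, $\R_{\le q}^{m \times n}$ and $\R_{< q}^{m \times n}$ consist of the matrices whose rank is equal to $q$, at most $q$ and less than $q$. The set $\R_{\le q}^{m \times n}$ is closed, being defined by the vanishing of the minors of order $q+1$. Its elements are the sums of $q$ matrices of rank at most one. In block matrices, blocks may be empty, and the blocks of $\diag(\cdot,\cdot)$ may be rectangular.

Given $X \in \R^{m \times n}$, the products $AX$ with $A \in \R^{m \times m}$ are exactly the $m \times n$ matrices whose row space is contained in that of $X$. Likewise, the products $XB$ with $B \in \R^{n \times n}$ are those whose column space is contained in the column space $\im X$ of $X$.

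\subsection{Inner and outer limits}
\label{subsec:Limits}
Our terminology is that of \cite[Chapters 4 and 5]{RW98}. Let $(\mathcal{S}_i)_{i \in \N}$ be a sequence of nonempty subsets of $\R^{m \times n}$, and consider all sequences $(\eta_i)_{i \in \N}$ with $\eta_i \in \mathcal{S}_i$ for every $i$. Their limits form the \emph{inner limit} $\inlim_{i \to \infty} \mathcal{S}_i$, and their cluster points form the \emph{outer limit} $\outlim_{i \to \infty} \mathcal{S}_i$. The former is contained in the latter. Passing to a subsequence of $(\mathcal{S}_i)_{i \in \N}$ can only enlarge the inner limit and shrink the outer limit.

Let $\mathcal{S} \subseteq \R^{m \times n}$, let $X$ be in its closure, and let $\mathcal{F}$ be a correspondence assigning a nonempty subset of $\R^{m \times n}$ to each point of $\mathcal{S} \cup \{X\}$. One sets
\begin{align}
\label{eq:RelativeLimits}
\inlim_{\mathcal{S} \ni Z \to X} \mathcal{F}(Z) := \bigcap_{\mathcal{S} \ni X_i \to X} \inlim_{i \to \infty} \mathcal{F}(X_i),&&
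\outlim_{\mathcal{S} \ni Z \to X} \mathcal{F}(Z) := \bigcup_{\mathcal{S} \ni X_i \to X} \outlim_{i \to \infty} \mathcal{F}(X_i).
\end{align}
Relative to $\mathcal{S}$, the correspondence is \emph{inner semicontinuous} at $X$ if the first set contains $\mathcal{F}(X)$, \emph{outer semicontinuous} at $X$ if the second is contained in $\mathcal{F}(X)$, and \emph{continuous} at $X$ if both hold.

\subsection{The tangent cone and changes of bases}
\label{subsec:TangentCone}
Let $q \in \N$ and $X \in \R_{\le q}^{m \times n}$. We write $\T{q}{X}$ for the \emph{(Bouligand) tangent cone} to $\R_{\le q}^{m \times n}$ at $X$ \cite[Definition~6.1]{RW98}. Thus, $\eta \in \T{q}{X}$ means that there are positive numbers $t_i \to 0$ and matrices $\eta_i \to \eta$ such that $\rank (X + t_i \eta_i) \le q$ for every $i \in \N$.

By a \emph{change of bases} we mean a map $Z \mapsto PZQ$ with $P \in \R^{m \times m}$ and $Q \in \R^{n \times n}$ invertible. Such a map is a linear homeomorphism that preserves the rank. It therefore sends $\T{q}{X}$ onto $\T{q}{PXQ}$ and commutes with inner and outer limits. Every matrix of rank $p$ is sent to $\diag(I_p, 0)$ by some change of bases.

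\section{On the tangent cone and the rank of a block matrix}
\label{sec:BlockMatrix}
In this section, we prove the descriptions of the tangent cone on which Section~\ref{sec:MainResult} rests.

In the next proposition, (c) and (d) are known expressions of the cone; see \cite[(2.6)]{HLU19} and \cite[Theorem~3.2]{SU15}, as well as \cite{OMAU25}, which fills a gap in the proof of the latter. The linear algebra linking them to (b) is also known. The equivalence of (b) and (d) is a case of a rank identity of Marsaglia and Styan \cite[Theorem~19]{MS74}, and that of (b) and (c) goes back to Roth \cite{Rot52} for $q = p$; see \cite{Tia02} for the general case. We have not seen (b) used to study the tangent cone, and it is not among the expressions reviewed in \cite[\S\S 4 and 7]{OMAU25}.

\begin{proposition}
\label{prop:Cone}
Let $p, q \in \N$ with $p \le q$, $X \in \R_p^{m \times n}$ and $\eta \in \R^{m \times n}$. The following are equivalent:
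\begin{enumerate}
\item[\textup{(a)}] $\eta \in \T{q}{X}$;
\item[\textup{(b)}] $\rank \left[\begin{smallmatrix} \eta & X \\ X & 0 \end{smallmatrix}\right] \le q+p$;
\item[\textup{(c)}] $\eta = AX + XB + C$ for some $A \in \R^{m \times m}$, $B \in \R^{n \times n}$ and $C \in \R_{\le q-p}^{m \times n}$.
\end{enumerate}
If $X$ has only $p$ nonzero rows and $p$ nonzero columns, then they are also equivalent to:
\begin{enumerate}
\item[\textup{(d)}] deleting the corresponding rows and columns from $\eta$ leaves a matrix of rank at most $q-p$.
\end{enumerate}
\end{proposition}

\begin{proof}
Conditions (a), (b) and (c) are unaffected by a change of bases applied to both $X$ and $\eta$, and (d) is unaffected by permutations of rows and columns. We may thus assume that
\begin{align}
\label{eq:Blocks}
X = \begin{bmatrix} S & 0 \\ 0 & 0 \end{bmatrix},&&
\eta = \begin{bmatrix} E & F \\ G & D \end{bmatrix},
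\end{align}
with $S, E \in \R^{p \times p}$ and $S$ invertible. Then (d) reads $\rank D \le q-p$.

(a) $\Rightarrow$ (b). With $t_i$ and $\eta_i$ as in Section~\ref{subsec:TangentCone}, the matrix
\begin{equation*}
\begin{bmatrix} \eta_i & X \\ X & -t_i X \end{bmatrix}
= \frac{1}{t_i} \begin{bmatrix} X + t_i \eta_i & 0 \\ 0 & 0 \end{bmatrix}
- \frac{1}{t_i} \begin{bmatrix} I_m \\ -t_i I_m \end{bmatrix} X \begin{bmatrix} I_n & -t_i I_n \end{bmatrix}
\end{equation*}
has rank at most $q+p$, and so has its limit.

(b) $\Rightarrow$ (d). In the matrix of (b), the two copies of $S$ eliminate $E$, $F$ and $G$ by column and row operations that leave $D$ unchanged. Its rank is therefore $2p + \rank D$.

(d) $\Rightarrow$ (c). Take
\begin{align}
\label{eq:ABC}
A := \begin{bmatrix} ES^{-1} & 0 \\ GS^{-1} & 0 \end{bmatrix},&&
B := \begin{bmatrix} 0 & S^{-1}F \\ 0 & 0 \end{bmatrix},&&
C := \begin{bmatrix} 0 & 0 \\ 0 & D \end{bmatrix}.
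\end{align}

(c) $\Rightarrow$ (a). For $t > 0$, the matrix $X + t(\eta + tAXB) = (I_m + tA)X(I_n + tB) + tC$ has rank at most $q$, and $\eta + tAXB \to \eta$ as $t \to 0$.
\end{proof}

From now on, (b), (c) and (d) refer to this proposition. By (c) and Section~\ref{subsec:Matrices}, $\T{q}{X}$ depends on $X$ only through its column and row spaces.

\section{Main result}
\label{sec:MainResult}
In this section, $\ur$, $r$ and $\ovr$ are integers such that $0 \le \ur \le r \le \ovr < \min\{m,n\}$, and we prove \cite[Theorem~4.1]{OA22}. It is stated there for $\ur \ge 1$, a restriction that we do not need.

\begin{theorem}[Olikier and Absil]
\label{thm:Main}
Let $X \in \R_{\ur}^{m \times n}$. If $(X_i)_{i \in \N}$ lies in $\R_{\le r}^{m \times n}$ and tends to $X$, then
\begin{equation}
\label{eq:Bounds}
\T{\ovr-r+\ur}{X}
\subseteq \inlim_{i \to \infty} \T{\ovr}{X_i}
\subseteq \outlim_{i \to \infty} \T{\ovr}{X_i}
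\subseteq \T{\ovr+r-\ur}{X}.
\end{equation}
If $\ur < r$, then some sequence $(X_i)_{i \in \N}$ in $\R_r^{m \times n}$ tends to $X$ and attains both bounds:
\begin{equation}
\label{eq:Attained}
\T{\ovr-r+\ur}{X}
= \inlim_{i \to \infty} \T{\ovr}{X_i}
\subsetneq \outlim_{i \to \infty} \T{\ovr}{X_i}
= \T{\ovr+r-\ur}{X}.
\end{equation}
Consequently, whether or not $\ur < r$, for both $\mathcal{S} = \R_{\le r}^{m \times n}$ and $\mathcal{S} = \R_r^{m \times n}$,
\begin{align}
\label{eq:Limits}
\inlim_{\mathcal{S} \ni Z \to X} \T{\ovr}{Z} = \T{\ovr-r+\ur}{X},&&
\outlim_{\mathcal{S} \ni Z \to X} \T{\ovr}{Z} = \T{\ovr+r-\ur}{X}.
\end{align}
In particular:
\begin{itemize}
\item at each point of $\R_r^{m \times n}$, $\T{\ovr}{\cdot}$ is continuous relative to $\R_{\le r}^{m \times n}$;
\item at each point of $\R_{< r}^{m \times n}$, both inner and outer semicontinuity of $\T{\ovr}{\cdot}$ relative to $\R_r^{m \times n}$ fail.
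\end{itemize}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:Main}}
Set $k := r - \ur$ and $s := \ovr - r$, so that the two bounds in \eqref{eq:Bounds} are $\T{\ovr-k}{X}$ and $\T{\ovr+k}{X}$. If $k \ge 1$, then
\begin{equation}
\label{eq:Strict}
\T{\ovr-k}{X} \subsetneq \T{\ovr}{X} \subsetneq \T{\ovr+k}{X}.
\end{equation}
Indeed, in the coordinates \eqref{eq:Blocks}, these cones are given by $\rank D \le s$, $\rank D \le s+k$ and $\rank D \le s+2k$, and $D$ can have any rank up to $\min\{m,n\} - \ur \ge s+k+1$.

Proposition~\ref{prop:Bounds} below gives \eqref{eq:Bounds}, and Proposition~\ref{prop:Attained} gives the equalities in \eqref{eq:Attained}. The rest of the theorem follows. The inclusion in \eqref{eq:Attained} is strict by \eqref{eq:Strict}. By \eqref{eq:RelativeLimits}, the formulas \eqref{eq:Limits} follow from \eqref{eq:Bounds} if $k = 0$, and from \eqref{eq:Bounds} and \eqref{eq:Attained} if $k \ge 1$. The first item is \eqref{eq:Limits} with $k = 0$, and the second is \eqref{eq:Limits} combined with \eqref{eq:Strict}. Table~\ref{tab:Scheme} shows where each description of the cone is used.

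\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|}
\hline
& Inner limit & Outer limit\\
\hline
Inclusions \eqref{eq:Bounds} & substitute $X_i$ for $X$ in (c) & let $i \to \infty$ in (b)\\
\hline
Equalities \eqref{eq:Attained} & test submatrices with (d) & split $D$ in three and use (c)\\
\hline
\end{tabular}
\caption{Use of Proposition~\ref{prop:Cone} in the proof of Theorem~\ref{thm:Main}.}
\label{tab:Scheme}
\end{table}

We need one lemma, which involves no limit and serves only for Proposition~\ref{prop:Attained}. Let
\begin{align*}
\mathcal{Y} := \R_k^{(m-\ur) \times (n-\ur)},&&
Z_Y := \diag(I_{\ur}, Y) \in \R_r^{m \times n} \quad \text{for } Y \in \mathcal{Y}.
\end{align*}

\begin{lemma}
\label{lemma:IntersectionUnion}
If $k \ge 1$ and $X = \diag(I_{\ur}, 0)$, then
\begin{align*}
\bigcap_{Y \in \mathcal{Y}} \T{\ovr}{Z_Y} \subseteq \T{\ovr-k}{X},&&
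\T{\ovr+k}{X} \subseteq \bigcup_{Y \in \mathcal{Y}} \T{\ovr}{Z_Y}.
\end{align*}
\end{lemma}

\begin{proof}
Write $\eta = \left[\begin{smallmatrix} E & F \\ G & D \end{smallmatrix}\right]$ with $E \in \R^{\ur \times \ur}$.

Suppose that $\eta$ is in the intersection. Select any $k$ rows and $k$ columns of $D$, and let $Y$ be $I_k$ in that position and zero elsewhere. By (d) at $Z_Y$, deleting these rows and columns from $D$ leaves a matrix of rank at most $s$. Thus, all $(m-r) \times (n-r)$ submatrices of $D$ have rank at most $s$. Since $s+1 \le \min\{m-r, n-r\}$, every square submatrix of $D$ of order $s+1$ lies in one of them and is singular. Hence $\rank D \le s$, and $\eta \in \T{\ovr-k}{X}$ by (d) at $X$.

Suppose now that $\eta \in \T{\ovr+k}{X}$. By (d), $\rank D \le 2k+s$, so $D = D_1 + D_2 + D_3$ with ranks at most $k$, $k$ and $s$, respectively. Since $k \le \min\{m,n\} - \ur$, there are matrices $U$ and $V$, each with $k$ linearly independent columns, such that $\im D_1^\top \subseteq \im V$ and $\im D_2 \subseteq \im U$. The matrix $Y := UV^\top \in \mathcal{Y}$ has row space $\im V$ and column space $\im U$, so $D_1 = A'Y$ and $D_2 = YB'$ for some $A'$ and $B'$. Therefore,
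\begin{equation*}
\eta = \begin{bmatrix} E & 0 \\ G & A' \end{bmatrix} Z_Y + Z_Y \begin{bmatrix} 0 & F \\ 0 & B' \end{bmatrix} + \begin{bmatrix} 0 & 0 \\ 0 & D_3 \end{bmatrix},
\end{equation*}
and $\eta \in \T{\ovr}{Z_Y}$ by (c).
\end{proof}

\begin{proposition}
\label{prop:Bounds}
The inclusions \eqref{eq:Bounds} hold whenever $(X_i)_{i \in \N}$ lies in $\R_{\le r}^{m \times n}$ and tends to $X \in \R_{\ur}^{m \times n}$.
\end{proposition}

\begin{proof}
Let $\eta \in \T{\ovr-k}{X}$. By (c), $\eta = AX + XB + C$ with $\rank C \le s \le \ovr - \rank X_i$. By (c) again, $AX_i + X_iB + C \in \T{\ovr}{X_i}$ for every $i$, and these matrices tend to $\eta$.

Let $\eta$ be a cluster point of matrices $\eta_i \in \T{\ovr}{X_i}$. By (b), $\rank \left[\begin{smallmatrix} \eta_i & X_i \\ X_i & 0 \end{smallmatrix}\right] \le \ovr + r$ for every $i$. Hence $\rank \left[\begin{smallmatrix} \eta & X \\ X & 0 \end{smallmatrix}\right] \le \ovr + r = (\ovr + k) + \ur$, and $\eta \in \T{\ovr+k}{X}$ by (b) again.
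\end{proof}

\begin{proposition}
\label{prop:Attained}
If $k \ge 1$ and $X \in \R_{\ur}^{m \times n}$, then both equalities in \eqref{eq:Attained} hold for some sequence $(X_i)_{i \in \N}$ in $\R_r^{m \times n}$ tending to $X$.
\end{proposition}

\begin{proof}
After a change of bases, $X = \diag(I_{\ur}, 0)$. Let $(Y_i)_{i \in \N}$ list the elements of a countable dense subset of $\mathcal{Y}$, each of them infinitely often, and set
\begin{equation*}
X_i := \diag\Big(I_{\ur}, \frac{Y_i}{(i+1)\norm{Y_i}}\Big) \in \R_r^{m \times n}.
\end{equation*}
Then $X_i \to X$. Moreover, $\T{\ovr}{X_i} = \T{\ovr}{Z_{Y_i}}$, because $X_i$ and $Z_{Y_i}$ have the same column and row spaces.

Let $Y \in \mathcal{Y}$. A subsequence of $(Z_{Y_i})_{i \in \N}$ tends to $Z_Y$, which has rank $r$. By Proposition~\ref{prop:Bounds} with $r$ in place of $\ur$, the inner and outer limits of the cones along this subsequence both equal $\T{\ovr}{Z_Y}$. Consequently,
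\begin{equation*}
\inlim_{i \to \infty} \T{\ovr}{X_i} \subseteq \T{\ovr}{Z_Y} \subseteq \outlim_{i \to \infty} \T{\ovr}{X_i}.
\end{equation*}
As $Y$ is arbitrary, Lemma~\ref{lemma:IntersectionUnion} shows that the inner limit is contained in $\T{\ovr-k}{X}$ and that the outer limit contains $\T{\ovr+k}{X}$. Proposition~\ref{prop:Bounds} gives the reverse inclusions.
\end{proof}

This completes the proof of Theorem~\ref{thm:Main}.

\section{A complementary result}
\label{sec:Complementary}
In this section, $1 \le \ur \le r \le \ovr < \min\{m,n\}$, and we attach a rate to the first inclusion of \eqref{eq:Bounds}. The distance from a matrix to a set in the Frobenius norm is denoted by $d$.

\begin{corollary}
Let $X \in \R_{\ur}^{m \times n}$ have smallest nonzero singular value $\sigma$. For all $\eta \in \T{\ovr-r+\ur}{X}$ and $Z \in \R_{\le r}^{m \times n}$,
\begin{equation*}
d\big(\eta, \T{\ovr}{Z}\big) \le \frac{2}{\sigma} \norm{\eta} \, \norm{Z-X}.
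\end{equation*}
\end{corollary}

\begin{proof}
By the singular value decomposition, an orthogonal change of bases brings $X$ to the form \eqref{eq:Blocks}, with $S^{-1}$ of spectral norm $1/\sigma$. The matrices in \eqref{eq:ABC} then satisfy $\norm{A}, \norm{B} \le \norm{\eta}/\sigma$ and $\rank C \le \ovr - r$. By (c), $AZ + ZB + C$ belongs to $\T{\ovr}{Z}$, and it differs from $\eta$ by $A(Z-X) + (Z-X)B$.
\end{proof}

If $\rank Z = r = \ovr$, the two cones are the tangent spaces to $\R_{\ur}^{m \times n}$ at $X$ and to $\R_r^{m \times n}$ at $Z$. Letting $Z$ tend to $X$ then gives Whitney's condition $a$ \cite[\S 19]{Whi65} for the stratification by the rank, which \cite[\S 6]{OA22} identifies as a particular case of Theorem~\ref{thm:Main}. In that case $C = 0$, and our substitution reduces to the classical argument for the orbits of a Lie group: the vector field $Z \mapsto AZ + ZB$ is generated by changes of bases and is thus tangent to every stratum.

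\end{document}
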